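# Exponential Tails and Linear Convergence in Oracle Calls for $(0,L_1)$-Smooth Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic minimization of convex $(L_0,L_1)$-smooth functions on $\mathbb R^d$ that are bounded below, in the regime $L_0=0$. Such a function, if non-constant, has no minimizer. Its *tail* is the smallest optimality gap within distance $R$ of the starting point. We show that an exponentially decaying tail gives linear convergence in the **number of oracle calls**, even when the gradient noise has only bounded variance and never vanishes. The rate depends on the function, and this is unavoidable.

Clipped SGD attains such a rate with a suitable constant step size and batch size one, provided that its queries are perturbed on a growing scale. Its zero-order version, for stochastic gradients with bounded second moment, tolerates adversarial noise of any bounded size. A normalized method attains a linear rate without tuning to the function.

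Exponential decay is the exact boundary. Under any subexponential bound on the tail and for $d\ge2$, every method has error at least $T^{-1/2}$ after $T$ calls, with constant probability, on some fixed function and for infinitely many $T$. We determine the optimal rate in this case up to an arbitrarily slowly vanishing factor.

## 1 Introduction

We consider the problem
$$\inf_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is convex and is accessed through a stochastic gradient oracle $g(x,\xi)$ or through noisy function values. Noise that does not vanish normally rules out linear convergence. Even for smooth strongly convex functions, the worst-case error after $T$ calls is of order $1/T$ [18, 20].

Lobanov and Gasnikov [1] asked whether generalized smoothness allows first- and zero-order stochastic methods with a constant step size to converge linearly. They singled out the case $L_0=0$ of $(L_0,L_1)$-smoothness, which contains separable logistic regression. For Normalized Stochastic Gradient Descent (NSGD) they state a bound of $O(L_1R\log\frac1\varepsilon)$ iterations. Their bound for Clipped Stochastic Gradient Descent (ClipSGD) is sublinear. Two issues remain.

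**The cost of an iteration.** The batch size of NSGD in [1] is of order $\varepsilon^{-3}$. The resulting rate in oracle calls is therefore polynomial.

**The missing minimizer.** For $L_0=0$ the distance $R$ to a minimizer is infinite. As noted in [1], it must be replaced by the distance to a comparison point. That distance grows as $\varepsilon\to0$, so the iteration bound does not tell us which functions admit a linear rate.

This leads to the following question.

> *When is linear convergence in the number of oracle calls possible under $(0,L_1)$-smoothness and non-vanishing noise?*

### 1.1 Main Contributions

All results concern convex $(0,L_1)$-smooth functions that are bounded below.

- **A characterization.** ClipSGD with perturbed queries, batch size one and suitable constant parameters converges linearly under bounded variance if and only if $f$ has an exponential tail. These are exactly the functions on which normalized gradient descent with *exact* gradients converges linearly (Theorem 3.1, Corollary 3.2).
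- **One method for all functions with a given exponential tail.** For unbiased oracles, a variant of NSGD reaches expected error $\varepsilon$ in $O_f(\log\frac1\varepsilon)$ calls. It needs only $L_1$, the tail exponent and the variance bound. At a fixed confidence level, the number of calls need not depend on $\varepsilon$ at all (Theorem 4.1).
- **Zero-order methods.** On exponential tails, and under the second-moment assumption of [1], tuned ZO-ClipSGD with a growing smoothing radius converges linearly for every finite adversarial noise level (Theorem 5.1).
- **Lower bounds.** The number of calls must grow like $\log\frac1\varepsilon$, with a constant that depends on $f$ (Theorem 6.1). For $d\ge2$ and every subexponential tail bound $\phi$, the optimal rate is essentially $\inf_R\{\phi(R)+\sigma R/\sqrt T\}$. This holds even when constants may depend on $f$ (Theorem 6.2).

**Table 1.** Dependence on the accuracy $\varepsilon$, with the function and the noise variance fixed. The results of [1] are evaluated on an exponential tail, where $R=O(\log\frac1\varepsilon)$. The results of [5, 7] assume a minimizer and light-tailed noise, and are uniform over their classes. Our rows assume an exponential tail and have function-dependent constants.

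| Method | Oracle calls | Batch size | Admissible systematic error | Reference |
|---|---|---|---|---|
| NSGD | $\tilde O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-3})$ | $\zeta=\tilde O(\varepsilon^{3/2})$ | [1] |
| ZO-NSGD | $\tilde O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-3})$ | $\Delta=\tilde O(\varepsilon^{3})$ | [1] |
| Clipped and accelerated SGD | $\tilde O(\varepsilon^{-2})$ | $O(1)$ | not compared | [5, 7] |
| ClipSGD, growing radius | $O(\log\frac1\varepsilon)$ | $1$ | small $\zeta$, independent of $\varepsilon$ | Theorem 3.1 |
| NSGD with probes | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ | $\zeta=0$ | Theorem 4.1 |
| ZO-ClipSGD, growing radius | $O(\log\frac1\varepsilon)$ | $1$ | any $\Delta<\infty$ | Theorem 5.1 |

### 1.2 Formal Setting and Assumptions

**Notations.** The norm is Euclidean, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. All methods start at $x^0=0$. We write $f^*=\inf f$, $F=f-f^*$ and $F_0=F(0)$. We also use
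$$\mathrm{clip}_c(g)=\min\{1,c/\|g\|\}\,g,\qquad h(t)=\ln(1+e^t).$$
The **tail** of $f$ is
$$\phi_f(R)=\min_{\|s\|\le R}F(s).$$
A sequence *converges linearly* if its $N$-th error is at most $Cq^N$ for some $C<\infty$ and $q<1$.

**Assumptions on objective function.**

**Assumption 1.1 ($(0,L_1)$-smoothness).** The function $f$ is convex, differentiable, non-constant and bounded below. Whenever $\|y-x\|\le1/L_1$,
$$\|\nabla f(y)-\nabla f(x)\|\le L_1\|\nabla f(x)\|\,\|y-x\|.$$

**Assumption 1.2 (Exponential tail).** There are $A,\kappa>0$ with $\phi_f(R)\le Ae^{-\kappa R}$ for all $R\ge0$.

**Assumptions on oracle.** Each call uses a fresh sample $\xi$. A zero-order call evaluates two points with the same sample.

**Assumption 1.3 (First-order oracle).** For all $x$,
$$\|\mathbb E g(x,\xi)-\nabla f(x)\|\le\zeta,\qquad \mathbb E\|g(x,\xi)-\mathbb Eg(x,\xi)\|^2\le\sigma^2.$$

**Assumption 1.4 (Zero-order oracle).** The oracle returns $\tilde f(x,\xi)=f(x,\xi)+\delta(x)$ with $|\delta(x)|\le\Delta$. The functions $f(\cdot,\xi)$ are continuously differentiable. For all $x$, $\mathbb Ef(x,\xi)=f(x)$ and $\mathbb E\|\nabla f(x,\xi)\|^2\le\tilde\sigma^2$.

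The first-order results need no upper bound on $\|\nabla f\|$.

**Depth and margin.** Under Assumption 1.1 the gradient never vanishes (Lemma A.1). Put $n(y)=\nabla f(y)/\|\nabla f(y)\|$. Define the *depth* of a point and the *margin* of $f$ by
$$D(x)=\inf_{y\in\mathbb R^d}\langle -n(y),x\rangle,\qquad \gamma_f=\max_{\|u\|=1}D(u)\le1.$$
The function $D$ is concave, positively homogeneous and $1$-Lipschitz. The set $\{D\ge0\}$ is the recession cone of $f$.

We call $(\gamma,\mu,r_0)$ **admissible** for $f$ if $0<\gamma\le\gamma_f$, $\mu>0$, and for every positive $r\ge r_0$,
$$\|y\|\le\frac{7r}{\gamma}\ \text{ and }\ D(y)\le-\frac{\gamma r}{16\sqrt d}\quad\Longrightarrow\quad\|\nabla f(y)\|\ge\mu.\tag{2}$$
Thus $\mu$ bounds the slope from below at distant points that miss the recession cone by a fixed angle. For exponential tails, admissible triples always exist.

**Lemma 1.5.** Let Assumption 1.1 hold.

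(a) If $\liminf_{R\to\infty}R^{-1}\ln\phi_f(R)\le-\kappa<0$, then $\gamma_f\ge\kappa/(2L_1)$. In particular, this holds under Assumption 1.2.

(b) If $D(x)\ge0$, then $F(x)\le\phi_f(D(x))$.

(c) Every $\gamma\in(0,\gamma_f]$ is the first entry of an admissible triple.

The lemma explains why noise can be overcome. Accuracy $\varepsilon$ does not require measuring gradients of size $\varepsilon$. By (b), it is enough to reach depth $\kappa^{-1}\ln(A/\varepsilon)$. By (a) and (c), a lack of depth can be detected from gradients of *constant* size $\mu$, if we query far enough from the current point.

**Example 1.6 (Logistic regression).** Let $f(x)=\frac1m\sum_{i=1}^m h(-\langle z_i,x\rangle)$. Suppose that $\|z_i\|\le1$ and $\langle z_i,u\rangle\ge\gamma>0$ for a unit vector $u$. Then Assumptions 1.1 and 1.2 hold with $L_1=2/\gamma$, $A=1$ and $\kappa=\gamma$. The triple $(\gamma',\gamma/(2m),0)$ is admissible for every $\gamma'\in(0,\gamma]$.

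### 1.3 Paper Organization

Section 2 reviews related work. Sections 3, 4 and 5 treat the clipped, normalized and zero-order methods. Section 6 gives the lower bounds. Section 7 discusses limitations, and Section 8 concludes. All proofs are in the Appendix.

## 2 Related Works

**Algorithms under $(L_0,L_1)$-smoothness.** The condition was introduced in [3]. Linear phases of deterministic methods were found in [2, 4], and stochastic convex problems were studied in [1, 5]. Rudomanov et al. [6, 7] determined the minimax complexity for $L_0>0$ when a minimizer lies within distance $R$. Under light-tailed noise it is of order
$$\sqrt{L_0R^2/\varepsilon}+L_1R+\sigma^2R^2\varepsilon^{-2}\log(1/\delta),$$
where $\delta$ is the failure probability. Our inequality (8) is an $L_0=0$ counterpart of an inequality at the minimizer from [4, 6]. *We show that for $L_0=0$ and a fixed function with exponential tail, the dependence on $\varepsilon$ is logarithmic.*

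**Exponential rates.** Linear rates for SGD are known for strongly convex problems whose noise vanishes at the solution [11]. Exponential-type rates for separable classification are proved in [9, 10], using exact or data-sampled gradients of specific losses. With persistent noise, exponential rates are known for noisy bisection [21] and for the *classification error* under a strong low-noise condition [12, 13]. *Our bounds concern the convex objective itself, with a general noisy oracle.* We know of no earlier linear rate of this kind under generalized smoothness.

**Rates for a fixed instance.** Letting constants depend on the instance is the viewpoint of universal learning [14]; see [15] for asymptotic bounds in optimization. The proof of Theorem 6.2(b) adapts the infinite threshold tree of [14] to $(0,L_1)$-smooth functions with a prescribed tail.

**Tools.** Our distance estimates follow the perceptron argument [8]. Perturbed queries come from randomized smoothing [16, 17], where the radius is taken small. We also use double sampling [5], a multivariate median of means [18], and the fact that a known variance bound lets one mean estimator work at many confidence levels [19].

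## 3 Clipped Stochastic Gradient Descent

Ordinary ClipSGD with a constant step size $\eta$ cannot converge linearly under Assumption 1.1, even with exact gradients. Convexity and Lemma A.1 give
$$F(x^{k+1})\ge F(x^k)-4\eta L_1^2F(x^k)^2.$$
We change only the point at which the oracle is called.

> **Algorithm 1: ClipSGD with a growing radius**
>
> **Input:** step size $\eta$, clipping radius $c$, growth parameter $\beta$, batch size $B$.
>
> For $k=0,\dots,N-1$:
> 1. Set $r_k=\eta\beta(k+1)$ and draw $v^k$ uniformly from the unit ball.
> 2. Compute $g^k=\frac1B\sum_{i=1}^Bg(x^k+r_kv^k,\xi_i^k)$.
> 3. Set $x^{k+1}=x^k-\eta\,\mathrm{clip}_c(g^k)$.
>
> **Return:** $x^N$, or the mean $\bar x^N$ of the points $x^k$ with $\lfloor N/2\rfloor\le k<N$.

**Theorem 3.1.** Let Assumptions 1.1 and 1.3 hold, and let $(\gamma,\mu,r_0)$ be admissible. Suppose that
$$0<\beta\le\frac{\mu\gamma^3}{2^{15}\sqrt d},\qquad c\ge\mu,\qquad \frac{\sigma^2}{Bc}+\zeta\le\frac\beta2,$$
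and put $a=2^{-13}(\gamma\beta/c)^2$. Let $\eta>0$ and
$$N\ge\frac{16c^2}{\beta^2}+\frac{r_0}{\eta\beta}+\frac{2F_0}{\eta\beta^2}.$$
Then, with probability at least $1-3e^{-aN}$,
$$F(\bar x^N)\le\phi_f\Big(\frac{\eta\beta N}{32\sqrt d}\Big).\tag{3}$$
If also $\eta\le a/(4L_1c)$, then
$$\mathbb EF(\bar x^N)\le\phi_f\Big(\frac{\eta\beta N}{32\sqrt d}\Big)+3F_0e^{-aN/2}.\tag{4}$$
If $\beta\le\mu(\gamma/32)^{d+4}$, both statements also hold for the last iterate $x^N$.

Under Assumption 1.2, both terms of (4) decay geometrically. The parameters $\eta,c,\beta,B$ do not depend on $N$ or on the target accuracy. Batch size $B=1$ is allowed for every $\sigma$: take $c=\max\{\mu,4\sigma^2/\beta\}$. A bias $\zeta\le\beta/4$ then creates no error floor.

For comparison, consider normalized gradient descent with exact gradients, $x^{k+1}=x^k-n(x^k)/L_1$. Appendix B shows that it satisfies
$$F(x^N)\le\phi_f(R)\exp\big(1+L_1^2R^2/N\big)\qquad\text{for all }R\ge0.\tag{5}$$
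Combining the two results answers the constant-step question of [1] for $L_0=0$.

**Corollary 3.2.** Under Assumption 1.1 the following are equivalent.

1. The function $f$ has an exponential tail.
2. Normalized gradient descent with exact gradients and step size $1/L_1$ converges linearly.
3. For every $\sigma$ there are $\eta,c,\beta$ such that the last iterate of Algorithm 1 with $B=1$ converges linearly in expectation, for every unbiased oracle of variance at most $\sigma^2$.
4. Some sequence of random points with $\|x^N\|\le CN$, for a constant $C$, converges linearly in expectation.

These properties do not follow from $L_0=0$ alone. The function $\sum_{j\ge1}2^{-j}h(-x/j)$ on $\mathbb R$ is $(0,2)$-smooth by Lemma A.2. Its tail is at least $2^{-j}h(-R/j)$ for every $j$, so it is not exponential.

## 4 Normalized Stochastic Gradient Descent

The parameters of Algorithm 1 depend on the slope $\mu$, which is usually unknown. Normalization removes this dependence. The next method takes a bounded number of long steps. It uses the robust mean estimator of Lemma A.4, which needs only $\sigma$.

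> **Algorithm 2: NSGD with probes**
>
> **Input:** margin bound $\gamma$, radius $r$, batch size $B$, noise bound $\sigma>0$. Set $N=\lfloor16/\gamma^2\rfloor+1$.
>
> For $k=0,\dots,N-1$:
> 1. Estimate the gradient at each of the $2d$ probes $x^k\pm r\mathbf e_i$, using $B$ calls per probe.
> 2. Let $\hat g^k$ be an estimate of largest norm.
> 3. Let $x^{k+1}$ be the projection of $x^k-\frac r2\,\hat g^k/\|\hat g^k\|$ onto $\{\|x\|\le2r/\gamma\}$, with $0/0=0$.
>
> **Return:** a point $\hat x=x^k$, $k<N$, for which $\|\hat g^k\|$ is smallest.

The method makes $T=2dNB$ oracle calls.

**Theorem 4.1.** Let Assumptions 1.1 and 1.3 hold with $\zeta=0$. Let $(\gamma,\mu,r_0)$ be admissible, and decrease $\mu$ if necessary so that $\mu\le\sigma$.

(a) For every $r>\max\{r_0,4F_0/\mu\}$,
$$\mathbb P\Big[F(\hat x)>\phi_f\Big(\frac r{2\sqrt d}\Big)\Big]\le18dN\exp\Big(-\frac{B\gamma^2\mu^2}{2^{23}\sigma^2}\Big).$$

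(b) Let Assumption 1.2 hold, and take $\gamma=\kappa/(2L_1)$ and $r=2^{-17}\gamma B/L_1$. Then
$$\limsup_{T\to\infty}\frac1T\ln\mathbb EF(\hat x)\le-\frac{\gamma^4}{2^{29}d}\min\Big\{\frac1{\sqrt d},\frac{\mu^2}{\sigma^2}\Big\}.$$

The method in (b) does not use $A$, $F_0$, $\mu$ or $r_0$. Hence one method converges linearly on every function with tail exponent $\kappa$. As $\varepsilon\to0$, it needs
$$T=O\Big(\frac d{\gamma^4}\Big(\sqrt d+\frac{\sigma^2}{\mu^2}\Big)\ln\frac1\varepsilon\Big)\tag{6}$$
calls, with an absolute constant. In (a) the radius may be arbitrarily large. So at a fixed confidence level, the same number of calls suffices for every accuracy.

**Remark 4.2 (Random probes).** Let $0<\delta<1/2$. In each iteration, replace the $2d$ probes by $\lceil3\ln(2N/\delta)\rceil$ independent uniform points of the ball of radius $r$ around $x^k$. Under the hypotheses of (a),
$$O\Big(\frac{\sigma^2}{\mu^2\gamma^4}\ln^2\frac1{\gamma\delta}\Big)$$
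calls then give $F(\hat x)\le\phi_f(r/(8\sqrt d))$ with probability at least $1-\delta$. The dimension enters this count only through $\mu$. In Example 1.6 it does not enter at all.

## 5 Zero-Order Algorithms

We use the two-point gradient approximation
$$g_r(x,v,\xi)=\frac d{2r}\big(\tilde f(x+rv,\xi)-\tilde f(x-rv,\xi)\big)v,$$
where $v$ is uniform on the unit sphere. In [1] the radius shrinks with $\varepsilon$, which forces $\Delta$ to shrink too. We keep the update of ZO-ClipSGD and let the radius grow.

> **Algorithm 3: ZO-ClipSGD with a growing radius**
>
> Run Algorithm 1 with $g^k=\frac1B\sum_{i=1}^Bg_{r_k}(x^k,v_i^k,\xi_i^k)$, where the pairs $(v_i^k,\xi_i^k)$ are independent.

**Theorem 5.1.** Let Assumptions 1.1 and 1.4 hold, and let $(\gamma,\mu,r_0)$ be admissible. Suppose that
$$0<\beta\le\frac{\mu\gamma^3}{2^{15}\sqrt d},\qquad c\ge\max\Big\{\mu,\ \tilde\sigma,\ \frac{4d\tilde\sigma^2}{B\beta}\Big\}.$$
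Then all conclusions of Theorem 3.1 hold for Algorithm 3, with the same further conditions on $\eta$ and $\beta$, whenever
$$N\ge\frac{16c^2}{\beta^2}+\frac{r_0}{\eta\beta}+\frac{2F_0+2d\Delta(1+\ln N)}{\eta\beta^2}.$$

On an exponential tail, two noisy function values per iteration therefore give linear convergence with a constant step size. The method does not need to know $\Delta$. The adversarial noise delays the onset of the bound but does not change its rate.

## 6 Lower Bounds

In our lower bounds, a *method* is any measurable, possibly randomized, rule that returns a point $\hat x_T$ for each budget $T$. It receives $T$ independent sample functions $f(\cdot,\xi)$ **in full**. The instances satisfy
$$\mathbb Ef(x,\xi)=f(x),\qquad \mathbb E\nabla f(x,\xi)=\nabla f(x),\qquad \mathbb E\|\nabla f(x,\xi)\|^2\le\sigma^2.$$
The bounds therefore apply to first- and zero-order oracles, even with $\zeta=\Delta=0$.

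**Theorem 6.1.** Let $0<\mu\le\sigma/3$. There are two instances that satisfy Assumptions 1.1 and 1.2 with $\kappa=L_1/2$ and $A=4\mu/L_1$, and for which $(\gamma,\mu,0)$ is admissible for all $\gamma\in(0,1]$. For every method and every $T$, one of them has
$$\mathbb EF(\hat x_T)\ge\tfrac12F_0\exp(-8\mu^2T/\sigma^2).$$

Thus the factor $\sigma^2\mu^{-2}\ln\frac1\varepsilon$ in (6) is necessary. Since $\mu$ can be arbitrarily small, the linear rate must depend on the function.

We now turn to slower tails. A *profile* is a nonincreasing function $\phi:[0,\infty)\to(0,\infty)$ that tends to $0$. It is *subexponential* if $R^{-1}\ln\phi(R)\to0$. Let $\mathcal F_\phi$ be the class of functions that satisfy Assumption 1.1 and $\phi_f\le\phi$. Put
$$\varepsilon_\phi(T)=\inf_{R>0}\Big\{\phi(R)+\frac{\sigma R}{\sqrt T}\Big\}.$$

**Theorem 6.2.** Let $L_1,\sigma>0$, and let $\phi$ be a profile.

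(a) There is a first-order method with $\mathbb EF(\hat x_T)\le23\,\varepsilon_\phi(T)$ for all $T\ge T_0(\phi,L_1,\sigma)$, all $f\in\mathcal F_\phi$, and all unbiased oracles of variance at most $\sigma^2$.

(b) Let $d\ge2$, let $\phi$ be subexponential, and let $\omega_T\to0$ be any positive sequence. For every countable family of methods there is a single instance $f\in\mathcal F_\phi$ on which each of them satisfies
$$\mathbb P\big[F(\hat x_T)\ge\omega_T\,\varepsilon_\phi(T)\big]\ge\tfrac13\qquad\text{for infinitely many }T.$$

For every $R$ we have $\sqrt T\varepsilon_\phi(T)\ge\min\{\sqrt T\phi(R),\sigma R\}$, so $\sqrt T\varepsilon_\phi(T)\to\infty$. In particular, (b) holds with the threshold $T^{-1/2}$. Allowing countable families means that the bound also covers a method tuned to the instance with rational parameters.

Every profile lies on one side of this boundary. If $\phi$ is not subexponential, Lemma 1.5 and Theorem 4.1(a) give any prescribed accuracy with failure probability exponentially small in $T$.

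The transition is abrupt. For $\phi(R)=\exp(-R/\ln(e+R))$, inequality (5) with $R=N/(2L_1^2\ln N)$ gives the nearly linear rate $\exp(-\Omega(N/\ln^2N))$ with exact gradients. With noise, and for $d\ge2$, no method guarantees error $o(T^{-1/2})$ on each function of the same class.

## 7 Discussion and Future Works

Our linear rates hold function by function. They do not contradict the $\varepsilon^{-2}$ minimax bounds, whose hard functions change with $\varepsilon$. When $\mu$ is very small, the linear regime can start late. Likewise, Theorem 6.2(b) concerns the class $\mathcal F_\phi$: it does not say that every function with a subexponential tail is hard.

The methods query far from their iterates, so they rely on the noise bounds holding on all of $\mathbb R^d$. We have not optimized the numerical constants or the dependence on $d$ and $\gamma$, and we make no claim about practical performance. That dependence is polynomial for the averaged iterate and for Algorithm 2. Our last-iterate guarantee is exponential in $d$. The optimal dependence, and a polynomial last-iterate bound, remain open.

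## 8 Conclusion

For convex $(0,L_1)$-smooth functions that are bounded below, linear convergence of normalized gradient descent is equivalent to an exponential tail. On these functions a linear rate is attainable under gradient noise of any bounded variance, with a constant step size and one call per iteration. Under a second-moment bound, it is also attainable from function values with bounded adversarial noise. In dimension at least two, no subexponential bound on the tail guarantees a rate better than $T^{-1/2}$.

# APPENDIX

## A Auxiliary Results

### A.1 Consequences of generalized smoothness

**Lemma A.1.** Under Assumption 1.1, $F>0$ and $\nabla f\ne0$ everywhere, and $f(x-n(x)/L_1)\le f(x)$. Moreover,
$$\|\nabla f(x)\|\le2L_1F(x),\qquad F(y)\le F(x)e^{2L_1\|y-x\|}.\tag{7}$$
If $F(s)\le F(y)$, then
$$\langle n(y),y-s\rangle\ge\frac1{2L_1}\ln\frac{F(y)}{F(s)}.\tag{8}$$

*Proof.* If $\nabla f(x)\ne0$, integrating Assumption 1.1 along a segment gives
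$$f^*\le f(x-n(x)/L_1)\le f(x)-\|\nabla f(x)\|/(2L_1).$$
This proves the first part of (7), which is trivial when $\nabla f(x)=0$. Grönwall's inequality along a segment gives the second part.

If $F$ vanished at one point, (7) would make $f$ constant. Hence $F>0$, and convexity gives $\nabla f\neq0$.

Let $\rho$ be the right side of (8). By (7), $f(s+\rho n(y))\le f(y)$. Convexity then gives $\langle n(y),s+\rho n(y)-y\rangle\le0$, which is (8). ∎

We also need a comparison inequality. If $\|y-x\|\le r$, then for every $z$,
$$\langle\nabla f(y),x-z\rangle\ge(D(z)-r)\|\nabla f(y)\|-F_0.\tag{9}$$
It is the sum of three bounds:

- $\langle\nabla f(y),y\rangle\ge f(y)-f(0)\ge-F_0$, by convexity;
- $\langle\nabla f(y),x-y\rangle\ge-r\|\nabla f(y)\|$;
- $\langle\nabla f(y),-z\rangle\ge D(z)\|\nabla f(y)\|$, by the definition of $D$.

### A.2 Proof of Lemma 1.5

(a) Choose $R_j\to\infty$ and $\|s_j\|\le R_j$ with $\ln F(s_j)\le-(\kappa-o(1))R_j$. Pass to a subsequence along which $s_j/R_j\to u$. Then $\|u\|\le1$.

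Fix $y$. For large $j$, apply (8) with $s=s_j$, divide by $R_j$, and let $j\to\infty$. This gives $\langle-n(y),u\rangle\ge\kappa/(2L_1)$. Since $y$ was arbitrary, $D(u)\ge\kappa/(2L_1)$. The same bound holds for $u/\|u\|$.

(b) If $\|s\|\le D(x)$, then
$$f(x)-f(s)\le\langle\nabla f(x),x-s\rangle\le\|\nabla f(x)\|\,(\|s\|-D(x))\le0.$$

(c) Put $\theta=\gamma^2/(112\sqrt d)$ and
$$S=\{y:\ D(y)\le-\theta\|y\|,\ \ f(y)\le f(0)+1\}.$$
We claim that $S$ is bounded. Otherwise there are $y_j\in S$ with $\|y_j\|\to\infty$ and $y_j/\|y_j\|\to v$, so that $D(v)\le-\theta$. For every $z$, convexity gives $\langle\nabla f(z),y_j-z\rangle\le f(0)+1-f(z)$. Dividing by $\|y_j\|$ yields $\langle\nabla f(z),v\rangle\le0$. Hence $D(v)\ge0$, a contradiction.

Choose $R_0>\sup_{y\in S}\|y\|$. Set $\mu=1/R_0$ and $r_0=16\sqrt dR_0/\gamma$. If $y$ satisfies the premise of (2), then $D(y)\le-\theta\|y\|$ and $\|y\|\ge|D(y)|\ge R_0$.

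The point $R_0y/\|y\|$ satisfies the first condition defining $S$ but lies outside $S$. So $f$ exceeds $f(0)+1$ there. By convexity along the ray, the radial derivative of $f$ at $y$ is at least $1/R_0$. ∎

### A.3 Sums of logistic losses

**Lemma A.2.** Let $f(x)=\sum_jw_jh(b_j-\langle z_j,x\rangle)$, where $w_j>0$, $z_j\ne0$, $f(0)<\infty$ and $\sum_jw_j\|z_j\|<\infty$. Suppose that a unit vector $u$ satisfies
$$2\|z_j\|^2\le L_1\langle z_j,u\rangle\qquad\text{for all }j.$$
Then $f$ satisfies Assumption 1.1 and $f^*=0$.

*Proof.* The series of gradients converges uniformly, so $f$ is convex and continuously differentiable. It is positive, and $f(Ru)\to0$ by dominated convergence.

The function $\ln h'$ is $1$-Lipschitz. Hence $|h'(t')-h'(t)|\le2|t'-t|h'(t)$ when $|t'-t|\le1$. Also $\|z_j\|\le L_1/2$. For $\|y-x\|\le1/L_1$ we obtain
$$\|\nabla f(y)-\nabla f(x)\|\le\|y-x\|\sum_j2\|z_j\|^2w_jh'(b_j-\langle z_j,x\rangle)\le L_1\|y-x\|\,\langle-\nabla f(x),u\rangle.$$
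The last inner product is at most $\|\nabla f(x)\|$. ∎

*Verification of Example 1.6.* Lemma A.2 gives smoothness, and $h(t)\le e^t$ gives the tail bound. For every $y$,
$$\langle-\nabla f(y),u\rangle\ge\frac\gamma m\sum_ih'(-\langle z_i,y\rangle)\ge\gamma\|\nabla f(y)\|.$$
So $\gamma_f\ge\gamma$. If $D(y)<0$, then $\langle z_i,y\rangle<0$ for some $i$. The first inequality above then gives $\|\nabla f(y)\|\ge\gamma/(2m)$.

### A.4 Probabilistic tools

Let $v$ be uniform in the unit ball, $n$ a unit vector, and $0<\lambda\le1$. Then
$$\mathbb P\Big[\langle n,v\rangle\ge\frac1{4\sqrt d}\Big]\ge\frac13,\qquad \mathbb P[\langle n,v\rangle\ge1-\lambda]\ge(\lambda/2)^d.\tag{10}$$
For the first bound, the density of $\langle n,v\rangle$ is symmetric and at most $\Gamma(\frac d2+1)/(\sqrt\pi\,\Gamma(\frac{d+1}2))\le\sqrt{d/\pi}$. For the second, the cap contains a ball of radius $\lambda/2$.

We write $\mathbb E_k$ for expectation given the history before iteration $k$. For an adapted sequence with $|X_k|\le b$, the maximal Azuma–Hoeffding inequality states that
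$$\mathbb P\Big[\max_{m\le N}\sum_{k<m}(\mathbb E_kX_k-X_k)\ge t\Big]\le\exp\Big(-\frac{t^2}{2Nb^2}\Big).\tag{11}$$

**Lemma A.3 (Clipping).** Let $g$ have mean $m$, with $\mathbb E\|g-m\|^2\le s^2$. Then $\mathbb E\,\mathrm{clip}_c(g)=\alpha m+b$, where
$$\frac c{c+\|m\|+s}\le\alpha\le1,\qquad\|b\|\le\frac{s^2}c.$$

*Proof.* The function $\psi(g)=\min\{1,c/\|g\|\}$ is $(1/c)$-Lipschitz. Take $\alpha=\mathbb E\psi(g)$ and
$$b=\mathbb E[\psi(g)(g-m)]=\mathbb E[(\psi(g)-\psi(m))(g-m)].$$
The bound on $b$ follows. The lower bound on $\alpha$ follows from $\psi(g)\ge c/(c+\|g\|)$ and Jensen's inequality. ∎

**Lemma A.4 (Robust mean; cf. [18, 19]).** Given $B$ i.i.d. vectors with mean $m$ and variance at most $\sigma^2$, there is an estimator $\hat m$, using only the data and $\sigma$, such that
$$\mathbb P[\|\hat m-m\|>t]\le9\exp(-2^{-14}Bt^2/\sigma^2)\qquad\text{for all }0<t\le\sigma.$$

*Proof.* Keep $B'>B/2$ of the vectors, where $B'$ is a power of two. The indices $i,j$ below range over powers of two up to $B'$.

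Split the data into $j$ equal blocks, and put $\rho_j=2\sigma\sqrt{j/B'}$. For each block mean, take the smallest ball centered there that contains more than half of the block means. Let $m_j$ be a center whose ball has the smallest radius.

Let $E_j$ be the event that more than half of the block means lie within $\rho_j$ of $m$. The inequalities of Chebyshev and Hoeffding give $\mathbb P(E_j)\ge1-e^{-j/8}$. On $E_j$ the selected ball has radius at most $2\rho_j$ and contains one of those block means. Hence $\|m_j-m\|\le3\rho_j$.

Let $\hat\jmath$ be the least $j$ such that $\|m_j-m_i\|\le6\rho_i$ for all $i\ge j$. Put $\hat m=m_{\hat\jmath}$. On $\bigcap_{i\ge j}E_i$ we have $\hat\jmath\le j$, and therefore $\|\hat m-m\|\le9\rho_j$. This event fails with probability at most $9e^{-j/8}$.

Take the largest $j\le B't^2/(324\sigma^2)$. Then $9\rho_j\le t$ and $j\ge Bt^2/(1296\sigma^2)$, which proves the claim. If no such $j$ exists, the claimed bound exceeds one. ∎

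## B Clipped Stochastic Gradient Descent (Proof of Theorem 3.1)

The following lemma covers both Algorithm 1 and Algorithm 3.

**Lemma B.1.** Let Assumption 1.1 hold, and let $(\gamma,\mu,r_0)$ be admissible. Let $c\ge\mu$, $0<\beta\le2^{-15}\mu\gamma^3/\sqrt d$, $H\ge0$ and $r_k=\eta\beta(k+1)$. Consider $x^{k+1}=x^k-\eta p^k$, where $\|p^k\|\le c$ and
$$\mathbb E_kp^k=\mathbb E_v[\alpha_k(v)\nabla f(x^k+r_kv)]+b_k,\qquad\|b_k\|\le\frac\beta2+\frac H{r_k}.$$
Here $v$ is uniform in the unit ball and $\alpha_k(v)\in[0,1]$. Assume that
$$\|\nabla f(x^k+r_kv)\|\ge\mu\quad\Longrightarrow\quad\alpha_k(v)\|\nabla f(x^k+r_kv)\|\ge\mu/3,$$
and that
$$N\ge\frac{16c^2}{\beta^2}+\frac{r_0}{\eta\beta}+\frac{2F_0+2H(1+\ln N)}{\eta\beta^2}.$$
Put $r=\eta\beta N$ and $a=2^{-13}(\gamma\beta/c)^2$. With probability at least $1-3e^{-aN}$:

(i) $D(\bar x^N)\ge r/(32\sqrt d)$;

(ii) if $\beta\le\mu(\gamma/32)^{d+4}$, then also $D(x^N)\ge r/4$.

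*Proof.* The condition on $N$ gives
$$r\ge r_0,\qquad \eta^2c^2N\le\frac{r^2}{16},\qquad F_0\le\frac{\beta r}2,\qquad\sum_{k<N}\|b_k\|\le\beta N.\tag{12}$$
Since $N\ge16$, it also gives $\|b_k\|\le\beta$ whenever $r_k\ge r/2$.

Fix a unit vector $u$ with $D(u)\ge\gamma$, and put
$$W=2r/\gamma,\qquad z=Wu,\qquad G_k=\mathbb E_v\big[\alpha_k(v)\|\nabla f(x^k+r_kv)\|\big].$$
Then $D(z)\ge2r$ and $r\le W/2$. Let $\tau$ be the first $k$ with $\|x^k-z\|>2W$.

**Step 1: the iterates stay bounded and $\sum G_k$ is small.** Let
$$X_k=\langle p^k,x^k-z\rangle\mathbf 1\{k<\tau\},$$
so that $|X_k|\le2cW$. For $k<\min\{\tau,N\}$, inequality (9) gives
$$\mathbb E_kX_k\ge rG_k-F_0-2W\|b_k\|.$$
Apply (11) with $t=\beta NW/2$. The exceptional event has probability at most $\exp(-\beta^2N/(32c^2))\le e^{-aN}$. Outside it, every $m\le\min\{\tau,N\}$ satisfies
$$\begin{aligned}\|x^m-z\|^2+2\eta r\sum_{k<m}G_k&\le W^2+2\eta NF_0+4\eta W\beta N+\eta\beta NW+\eta^2c^2N\\&\le W^2+6rW\le4W^2.\end{aligned}$$
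Hence $\tau>N$, and
$$\sum_{k<N}G_k\le\frac{2W^2}{\eta r}=\frac{8\beta N}{\gamma^2}.\tag{13}$$
We work on this event from now on. On it, $\|x^k\|\le6r/\gamma$ for $k\le N$. Every point $y=x^k+r_kv$ with $k<N$ therefore has $\|y\|\le7r/\gamma$.

**Step 2: the average.** For $\lfloor N/2\rfloor\le k<N$ we have $r_k\ge r/2$. Call such an index *shallow* if $D(x^k)<r_k/(8\sqrt d)$.

For a shallow $k$, some normalized gradient $n$ has $\langle-n,x^k\rangle<r_k/(8\sqrt d)$. By (10), with probability at least $1/3$ over $v$,
$$D(x^k+r_kv)\le\langle-n,x^k+r_kv\rangle<-\frac{r_k}{8\sqrt d}\le-\frac r{16\sqrt d}.$$
By (2), it follows that $G_k\ge\mu/9$. By (13), the fraction $q$ of shallow indices among those averaged satisfies
$$q\le\frac{144\beta}{\mu\gamma^2}\le\frac\gamma{224\sqrt d}.$$
The remaining indices have depth at least $r/(16\sqrt d)$. All indices have depth at least $-6r/\gamma$. Concavity of $D$ gives
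$$D(\bar x^N)\ge(1-q)\frac r{16\sqrt d}-\frac{6qr}\gamma\ge\frac r{16\sqrt d}-\frac{7qr}\gamma\ge\frac r{32\sqrt d}.$$

**Step 3: the last iterate.** Put $\lambda=\gamma/16$ and $\chi=\lambda(\lambda/2)^d\mu/3$. The condition in (ii) implies
$$\lambda\chi/\beta\ge17/\gamma^2,\qquad 5\beta/\gamma\le\chi/2.$$
The set $C=\{D\ge(1+\lambda)r\}$ is closed and convex, and it contains $z$. Let $z_k$ be the projection of $x^k$ onto $C$, and let $V_k=\|x^k-z_k\|$. Then $V_k\le2W$ for $k<\tau$. Since $D(x+tu)\ge D(x)+t\gamma$ for $t\ge0$,
$$V_k\le\big((1+\lambda)r-D(x^k)\big)_+/\gamma.$$

Let $k_0=\lfloor(1-\lambda)N\rfloor$. Suppose that $k_0\le k<N$ and $V_k>r/4$. Then $D(x^k)<(1-3\lambda)r$ and $r_k\ge(1-\lambda)r$. By (10), with probability at least $(\lambda/2)^d$ over $v$,
$$D(x^k+r_kv)<(1-3\lambda)r-(1-\lambda)^2r\le-\lambda r.$$
So (2) gives $\lambda G_k\ge\chi$. Put $Y_k=\langle p^k,x^k-z_k\rangle\mathbf 1\{k<\tau\}$. For these $k$, inequality (9) with comparator $z_k$ yields
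$$\mathbb E_kY_k\ge\lambda rG_k-F_0-2W\beta\ge r(\chi-5\beta/\gamma)\ge r\chi/2.$$

We have $|Y_k|\le2cW$ for all $k$. Apply (11) to $Y_k$ and to $-Y_k$, with $t=\beta Nr/16$. Outside an event of probability at most $2e^{-aN}$, the sum of $\mathbb E_kY_k-Y_k$ over any interval of indices is at most $\beta Nr/8$.

Let $m\in[k_0,N]$ be the least index such that $V_k>r/4$ for all $m\le k<N$. Summing $V_{k+1}^2\le V_k^2-2\eta Y_k+\eta^2c^2$ and using (12), we get
$$V_N^2\le V_m^2-\eta r\chi(N-m)+\frac{r^2}4+\frac{r^2}{16}.$$
If $m=k_0$, the right side is at most $r^2(16/\gamma^2-\lambda\chi/\beta+5/16)<0$, which is impossible.

Hence $V_{m-1}\le r/4$, and $V_m\le r/4+\eta c\le r/2$. It follows that $V_N\le3r/4$. Since $D$ is $1$-Lipschitz, $D(x^N)\ge r/4$. ∎

**Proof of Theorem 3.1.** Condition on the history and on $v^k$. Write $y=x^k+r_kv^k$. Apply Lemma A.3 to $g^k$ with $s=\sigma/\sqrt B$.

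The conditional mean of $\mathrm{clip}_c(g^k)$ equals $\alpha\nabla f(y)$ up to an error of norm at most $\sigma^2/(Bc)+\zeta\le\beta/2$. Since $s+\zeta\le c$, we have $\alpha\ge c/(2c+\|\nabla f(y)\|)$. If $\|\nabla f(y)\|\ge\mu$, then
$$\alpha\|\nabla f(y)\|\ge c\mu/(2c+\mu)\ge\mu/3.$$
So Lemma B.1 applies with $H=0$. Lemma 1.5(b) now gives (3) for both outputs.

Both outputs always have norm at most $\eta cN$. By (7) and $\eta\le a/(4L_1c)$, their error is at most $F_0e^{aN/2}$. Multiplying by the failure probability $3e^{-aN}$ gives (4). ∎

**Proof of (5).** Let $s$ attain $\phi_f(R)$, and put $\rho=\frac1{2L_1}\ln\frac{F(x^N)}{F(s)}$. We may assume $\rho>0$. By Lemma A.1 the values $F(x^k)$ are nonincreasing. So (8) gives $\langle n(x^k),x^k-s\rangle\ge\rho$ for all $k<N$. Therefore
$$0\le\|x^N-s\|^2\le R^2-2N\rho/L_1+N/L_1^2.$$
Rearranging gives (5). ∎

**Proof of Corollary 3.2.** Assume statement 1. Inequality (5) with $R=\kappa N/(2L_1^2)$ gives statement 2. Lemma 1.5 and Theorem 3.1 give statement 3; the finitely many initial values of $N$ are covered by (7).

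Each of statements 2 and 3 implies statement 4, because the steps have bounded length. Finally, statement 4 implies statement 1, because $\phi_f(CN)\le\mathbb EF(x^N)$ and $\phi_f$ is nonincreasing. ∎

## C Normalized Stochastic Gradient Descent (Proof of Theorem 4.1)

Let $\mathcal E_t$ be the event that all $2dN$ gradient estimates have error at most $t$. Each estimate uses fresh samples. Lemma A.4 and a union bound give
$$\mathbb P(\mathcal E_t^c)\le18dN\exp(-2^{-14}Bt^2/\sigma^2),\qquad0<t\le\sigma.\tag{14}$$
We first show that on $\mathcal E_t$,
$$\max_{i,\pm}\|\nabla f(\hat x\pm r\mathbf e_i)\|\le\frac{11t}\gamma+\frac{2F_0}r.\tag{15}$$

Take a unit vector $u$ with $D(u)\ge\gamma$, and put $z=2ru/\gamma$. The point $z$ lies in the ball onto which we project, and $\|x^k-z\|\le4r/\gamma$. By (9),
$$\langle\hat g^k,x^k-z\rangle\ge r\|\hat g^k\|-F_0-5rt/\gamma.$$
If $\|\hat g^k\|>10t/\gamma+2F_0/r$, the right side is at least $r\|\hat g^k\|/2$. In that case
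$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-r^2/4.$$
Since $\|z\|^2=4r^2/\gamma^2$, this cannot happen in all $N>16/\gamma^2$ iterations. So the returned iteration has $\|\hat g^k\|\le10t/\gamma+2F_0/r$. This is the largest estimate at that iteration, and (15) follows.

**(a)** Take $t=\gamma\mu/22$. The right side of (15) is then less than $\mu$.

Suppose that $D(\hat x)<r/(2\sqrt d)$. Then some normalized gradient $n$ has $\langle-n,\hat x\rangle<r/(2\sqrt d)$. Some coordinate of $n$ has absolute value at least $1/\sqrt d$. Hence some probe $y$ has $D(y)<-r/(2\sqrt d)$. Since $\|y\|\le3r/\gamma$, condition (2) gives $\|\nabla f(y)\|\ge\mu$. This contradicts (15).

So $D(\hat x)\ge r/(2\sqrt d)$ on $\mathcal E_t$. Lemma 1.5(b) and (14) complete the proof.

**(b)** For large $B$ the radius satisfies the condition of (a). The function may grow exponentially, so we split the failure event in (a) into two parts.

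On $\mathcal E_\sigma$, use $F(y)\le F_0+\|\nabla f(y)\|\|y\|$ at $y=\hat x\pm r\mathbf e_1$. By (15), convexity and $F_0\le\sigma r/4$,
$$F(\hat x)\le F_0+\Big(\frac{11\sigma}\gamma+\frac{2F_0}r\Big)\frac{3r}\gamma\le\frac{35\sigma r}{\gamma^2}.$$
Outside $\mathcal E_\sigma$, inequality (7) gives $F(\hat x)\le F_0e^{4L_1r/\gamma}=F_0\exp(2^{-15}B)$.

Combining these bounds with (a) and (14), we obtain
$$\mathbb EF(\hat x)\le A\exp\Big(-\frac{\gamma^2B}{2^{17}\sqrt d}\Big)+18dN\Big[\frac{35\sigma r}{\gamma^2}\exp\Big(-\frac{B\gamma^2\mu^2}{2^{23}\sigma^2}\Big)+F_0\exp(-2^{-15}B)\Big].$$
Here $r$ is linear in $B$, and $B=T/(2dN)\ge\gamma^2T/(34d)$. This proves (b). ∎

**Proof of Remark 4.2.** Let $m=\lceil3\ln(2N/\delta)\rceil$. The proof of (15) uses only that the probes lie within distance $r$ of the iterate, so it applies to the random probes. Take
$$B=O\big(\sigma^2\gamma^{-2}\mu^{-2}\ln(mN/\delta)\big)$$
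with a sufficiently large constant. With probability at least $1-\delta/2$, all probes of the returned point then have gradient norm below $\mu$.

Now suppose that $D(x^k)<r/(8\sqrt d)$. By (10) and (2), each probe at iteration $k$ has gradient norm at least $\mu$ with probability at least $1/3$. The probability that some such iteration has no such probe is at most $N(2/3)^m\le\delta/2$. Outside the two failure events, $D(\hat x)\ge r/(8\sqrt d)$. The total number of calls is $NmB$. ∎

## D Zero-Order Clipped Stochastic Gradient Descent (Proof of Theorem 5.1)

Let $g_0^k$ be the batch estimate computed with $\delta(\cdot)\equiv0$. Then $\|g^k-g_0^k\|\le d\Delta/r_k$. By the divergence theorem (see [16]),
$$\mathbb E_kg_0^k=\mathbb E_v\nabla f(x^k+r_kv),$$
where $v$ is uniform in the unit *ball*. Assumption 1.4 makes $f$ Lipschitz with constant $\tilde\sigma$, so this mean has norm at most $\tilde\sigma$.

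For $d\ge2$, the Poincaré inequality on the unit sphere states that $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2/(d-1)$ for continuously differentiable $\psi$. Apply it to $\psi(v)=f(x^k+r_kv,\xi)$, and use $\mathbb E(\psi(v)-\psi(-v))^2\le4\operatorname{Var}\psi$. One two-point estimate then has second moment at most
$$d^2\tilde\sigma^2/(d-1)\le2d\tilde\sigma^2.$$
For $d=1$ the estimate is an average of derivatives, so its second moment is at most $\tilde\sigma^2$.

Thus $g_0^k$ has variance at most $s^2=2d\tilde\sigma^2/B\le c\beta/2$. Since $\tilde\sigma\le c$ and $s\le c$, Lemma A.3 gives $\alpha\ge1/3$ and an error of norm at most $\beta/2$. Clipping is nonexpansive, so passing from $g_0^k$ to $g^k$ adds at most $d\Delta/r_k$.

Lemma B.1 applies with $\alpha_k(v)\equiv\alpha$ and $H=d\Delta$. The rest is as in the proof of Theorem 3.1. ∎

## E Lower Bounds and Subexponential Tails

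### E.1 Proof of Theorem 6.1

Let
$$f_\pm(x)=\frac{4\mu}{L_1}h(\mp L_1x_1/2).$$
Assumption 1.1 follows from Lemma A.2. Assumption 1.2 follows from $h(t)\le e^t$. We have $D(x)=\pm x_1$ and $\|\nabla f_\pm\|\le2\mu$. On $\{D\le0\}$ we have $\|\nabla f_\pm\|\ge\mu$ and $F\ge F_0$.

Put $p=4\mu^2/\sigma^2\le1/2$. Let $f(\cdot,\xi)=\xi f_\pm/p$, where $\xi$ is Bernoulli with mean $p$. The second moment of the stochastic gradient is at most $\sigma^2$.

With probability $(1-p)^T\ge e^{-2pT}$, all $T$ sample functions are zero. On that event, the law of the output does not depend on the sign. For one of the two signs, $D(\hat x_T)\le0$ then has conditional probability at least $1/2$. ∎

### E.2 Proof of Theorem 6.2(a)

We use projected SGD with the double sampling of [5]. Let $T\ge2$ and $N=\lfloor T/2\rfloor\ge T/3$. Choose $R>0$ with $\phi(R)+\sigma R/\sqrt T\le2\varepsilon_\phi(T)$. Put $\eta=R/(\sigma\sqrt N)$ and $c=1/(4L_1\eta)$.

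At $x^k$, draw two independent gradients $g_k$ and $g_k'$. Set $\alpha_k=\min\{1,c/\|g_k'\|\}$. Let $x^{k+1}$ be the projection of $x^k-\eta\alpha_kg_k$ onto $\{\|x\|\le R\}$. If $\sum_{k<N}\alpha_k\ge N/2$, return the mean of the $x^k$ with weights $\alpha_k$. Otherwise return $0$.

Write $t_k=\alpha_k\|\nabla f(x^k)\|$ and $\epsilon_k=\|g_k'-\nabla f(x^k)\|$. Since $t_k\le c+\epsilon_k$, inequality (7) gives
$$t_k^2\le2ct_k+\epsilon_k^2\le\alpha_kF(x^k)/\eta+\epsilon_k^2.\tag{16}$$
By independence of the two samples,
$$\mathbb E\|\alpha_kg_k\|^2\le\mathbb E[\alpha_kF(x^k)]/\eta+2\sigma^2.$$
Let $s$ attain $\phi_f(R)$. By convexity,
$$\mathbb E\|x^{k+1}-s\|^2\le\mathbb E\|x^k-s\|^2-\eta\,\mathbb E[\alpha_kF(x^k)]+2\eta\phi(R)+2\eta^2\sigma^2.$$
Summing over $k$ gives
$$\frac1N\sum_{k<N}\mathbb E[\alpha_kF(x^k)]\le\bar\varepsilon:=2\phi(R)+\frac{3\sigma R}{\sqrt N}\le11\,\varepsilon_\phi(T).$$

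It remains to bound the probability of returning $0$. By (16),
$$1-\alpha_k\le\|\alpha_kg_k'\|^2/c^2\le16L_1^2\eta^2\big(2\alpha_kF(x^k)/\eta+4\epsilon_k^2\big).$$
Since $\eta\sigma^2\le\bar\varepsilon/3$, Markov's inequality gives
$$\mathbb P\Big[\sum_k\alpha_k<N/2\Big]\le36L_1^2\bar\varepsilon^2/\sigma^2.$$
By Jensen's inequality,
$$\mathbb EF(\hat x_T)\le2\bar\varepsilon+36\,\phi(0)L_1^2\bar\varepsilon^2/\sigma^2.$$
Since $\varepsilon_\phi(T)\to0$, this is at most $23\,\varepsilon_\phi(T)$ for large $T$. ∎

### E.3 Proof of Theorem 6.2(b)

We work in the first two coordinates. The function is a sum of logistic losses. The $j$-th loss hides the $j$-th digit of the direction along which the function tends to its infimum.

**Directions.** For $s\in\{-1,1\}^{\mathbb N}$, put $t=\sum_{i\ge1}s_i3^{-i}$ and $t_j=\sum_{i<j}s_i3^{-i}$. Define the unit vectors
$$u=\frac{(1,t)}{\sqrt{1+t^2}},\qquad a_j=s_j\frac{(-t_j,1)}{\sqrt{1+t_j^2}}.$$
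We have $|t|,|t_j|\le1/2$ and $s_j(t-t_j)\ge3^{-j}/2$. Hence
$$\langle a_j,u\rangle\ge\nu_j:=3^{-j-1}.$$

**Scales.** Put $\ell_j=L_1\nu_j/2$ and $\kappa_j=\ell_j\nu_j$. Because $\phi$ is subexponential, $\phi(R)e^{\kappa_jR}\to\infty$. So there are arbitrarily large $R_j$ with
$$\phi(R)\ge\tfrac12\phi(R_j)e^{-\kappa_j(R-R_j)}\qquad\text{for all }R\ge R_j.\tag{17}$$
Indeed, on any half-line the infimum of $\phi(R)e^{\kappa_jR}$ is positive, and any point within a factor of two of this infimum will do.

Let $T_j=\lceil(\sigma R_j/\phi(R_j))^2\rceil$. Choose the $R_j$ successively, satisfying (17) and so large that the $T_j$ strictly increase and
$$\kappa_jR_j\ge1,\qquad\sigma R_j\ge\phi(R_j),\qquad\omega_{T_j}\le12^{-j}/6.$$
Set
$$m_j=4^{-j}\phi(R_j)/R_j,\qquad p_j=4^{-j}/T_j,\qquad w_j=4^{-j}\nu_j\phi(R_j).$$
None of these numbers depends on $s$.

**The function.** Define $f=\sum_{j\ge1}f_j$, where
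$$f_j(x)=\frac{w_j}{\kappa_jR_j}\,h\big(\kappa_jR_j-\ell_j\langle a_j,x\rangle\big).$$
Then $\|\nabla f_j\|\le m_j\le4^{-j}\sigma$. For $R\ge0$,
$$f_j(Ru)\le\frac{w_j}{\kappa_jR_j}h\big(\kappa_j(R_j-R)\big).$$

- If $R\le R_j$, the right side is at most $2w_j$, because $h(\kappa_jR_j)\le2\kappa_jR_j$.
- If $R\ge R_j$, it is at most $w_je^{-\kappa_j(R-R_j)}$.

Monotonicity of $\phi$ and (17) give $f_j(Ru)\le2\cdot4^{-j}\nu_j\phi(R)$ in both cases. Summing, $f(Ru)\le\phi(R)$.

Lemma A.2 applies with $z_j=\ell_ja_j$, because $2\ell_j^2=L_1\ell_j\nu_j\le L_1\langle z_j,u\rangle$. Hence $f^*=0$ and $f\in\mathcal F_\phi$ for every $s$.

By the choice of $T_j$ we have $\varepsilon_\phi(T_j)\le2\phi(R_j)$. Since $h$ is increasing and $h(b)\ge b$,
$$\langle a_j,x\rangle\le0\quad\Longrightarrow\quad F(x)\ge w_j=\frac{12^{-j}}3\phi(R_j)\ge\omega_{T_j}\varepsilon_\phi(T_j).\tag{18}$$

**The samples.** Let $\xi=j$ with probability $p_j$ for $j\ge1$, and let $\xi=0$ otherwise. Put $f(\cdot,j)=f_j/p_j$ and $f(\cdot,0)=0$. These samples are unbiased. Since $T_j\le2(\sigma R_j/\phi(R_j))^2$,
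$$\mathbb E\|\nabla f(x,\xi)\|^2\le\sum_j\frac{m_j^2}{p_j}\le2\sigma^2\sum_j4^{-j}\le\sigma^2.$$

**Choosing the signs.** Assign a method of the family to each $j$, so that every method is assigned infinitely often. Suppose that $s_1,\dots,s_{j-1}$ are fixed. Run the method assigned to $j$ with budget $T_j$.

Let $E_j$ be the event that all its samples have $\xi<j$. Then
$$\mathbb P(E_j)\ge1-T_j\sum_{i\ge j}p_i\ge1-\sum_{i\ge j}4^{-i}\ge\frac23.$$
On $E_j$, the output depends on $s$ only through $s_1,\dots,s_{j-1}$. Changing $s_j$ replaces $a_j$ by $-a_j$. So one choice of $s_j$ gives
$$\mathbb P\big[E_j\text{ and }\langle a_j,\hat x_{T_j}\rangle\le0\big]\ge\tfrac13,$$
whatever the later signs are. Fix this choice and continue.

For the resulting sequence $s$, implication (18) gives the required bound for every method at infinitely many budgets. ∎
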